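# Mean Prediction from Sparse Linear Quantiles with Infinite Variance: Minimax Rates and a Phase Transition at Tail Index 4/3 for Independent Bounded Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sherwood (2025) forecast a conditional mean by averaging penalized quantile regressions that share their predictors. We determine how accurately the mean can be estimated in such a model when the errors are heavy-tailed. Suppose that all conditional quantiles are linear in a common set of $s\le\sqrt p$ out of $p\ge\log n$ predictors, that the conditional error tails are at most $t^{-\alpha}$ with $1<\alpha<2$, and that the density is bounded below near the median. Put $\eta=n^{-1}\log p$ and let $s\eta$ be small. For bounded, centered, nondegenerate predictors that are independent, or that satisfy a support and weak dependence condition, the minimax squared error is of order

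$$s\eta+\eta^{2-2/\alpha}\sum_{j=1}^s j^{2-4/\alpha}.$$

This is of smaller order than the usual heavy-tailed rate $(s\eta)^{2-2/\alpha}$ whenever $s\to\infty$ and $s\eta\to0$, and it changes form at $\alpha=4/3$. For $\alpha>4/3$, the Gaussian rate $s\eta$ is attainable exactly when $s\gtrsim\eta^{-1/2}$. Examples show that neither the linearity of the quantiles nor the condition on the predictors can be dropped. For independent random signs as predictors and penalties in the range of the theory of Li and Sherwood, their forecast attains at best the square root of the minimax rate, up to a logarithm, on every grid of quantile levels.

## 1 Introduction

Stock returns are heteroscedastic and heavy-tailed, and this has led several authors to build forecasts of the equity premium from quantile regressions (Meligkotsidou et al., 2014). Li and Sherwood (2025) fit $K$ quantiles jointly with a group penalty, a method they call gQ-Lasso, and forecast the mean by the average of the fitted quantiles. In their out-of-sample study this average generally predicts the mean better than the Lasso or Huber regression does. They also prove that, for fixed levels, the stacked coefficients have error $O_P\{(sK\log p/n)^{1/2}\}$. The average of the estimates is therefore within squared distance $O_P(s\eta)$ of the average of the $K$ true coefficient vectors, where $\eta=n^{-1}\log p$.

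The mean, however, is an average over all levels, including those too extreme to fit. This paper asks how far the guarantee $s\eta$ can be extended to the mean, by any method, when the variance may be infinite.

The literature on heavy-tailed regression suggests that it cannot be extended. With $\alpha\in(1,2)$ finite moments, a scalar mean has squared error of order $n^{-(2-2/\alpha)}$ (Devroye et al., 2016). Sun, Zhou and Fan (2020) prove the bound $s\eta^{2-2/\alpha}$ for sparse adaptive Huber regression. Sharp dependence on the dimension has been obtained for mean estimation by Cherapanamjeri et al. (2022) and for linear regression by Tajdini et al. (2026). The sparse counterpart of their rates is $(s\eta)^{2-2/\alpha}$, which we take as the benchmark and do not claim as new. None of these works assumes linear quantiles. Averages of conditional quantiles are estimated by Chetverikov, Liu and Tsyvinski (2022) and, in expected shortfall regression, by He, Tan and Zhou (2023). We know of no earlier result showing that linear quantiles change the minimax exponent for the mean.

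To see why they might, consider the model that motivates gQ-Lasso,

$$y=x^\top\beta^*+(x^\top\zeta^*)\epsilon,\qquad x^\top\zeta^*>0 .$$

If the predictors range over $[-1,1]^p$, positivity forces $\sum_{j\ge1}|\zeta_j^*|\le\zeta_0^*$. The predictors thus share one $L^1$ budget for their effect on the tails. Restrictions of this kind are familiar from non-crossing quantile regression (Bondell, Reich and Wang, 2010). We show that the budget prevents many coefficients from being biased by truncation at the same time. Each coefficient can then be truncated at its own level.

We make three contributions, under the conditions and growth restrictions of Sections 2 and 3. First, we find the minimax rate for the mean, without logarithmic gaps, for independent or weakly dependent bounded predictors whose support spans a cube. It is attained by two convex programs and a thresholding step. Second, we show that the benchmark rate returns if only the mean is linear. It also returns, up to a logarithm, for a design that has the same moments through order four as independent signs. Third, for independent signs and the penalties covered by the theorem of Li and Sherwood, we show that no grid of levels makes the gQ-Lasso average optimal.

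Section 2 sets up the model, Section 3 states the results, and Section 4 describes the estimator. Section 5 concludes. All proofs are in the supplemental material that follows.

## 2 Model

### 2.1 Notation

We observe $n$ independent copies of $(x,y)$, where $x=(1,x_1,\ldots,x_p)^\top$. The law of $x$ is called the design, and $\Sigma=E[xx^\top]$. The *sign design* has $x_1,\ldots,x_p$ independent and uniform on $\{-1,1\}$. For $T>0$, define clipping and soft thresholding by

$$\psi_T(t)=\max\{-T,\min(t,T)\},\qquad \chi_T(t)=t-\psi_T(t).$$

Both act on vectors coordinatewise.

Fix $\alpha\in(1,2)$ and $\kappa\in(0,1/8]$. Positive constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $\alpha$ and $\kappa$. Throughout, $\eta=n^{-1}\log p$ and

$$1\le s\le\sqrt p,\qquad p\ge\max(C,\log n),\qquad s\eta\le c, \tag{1}$$

for a sufficiently large $C$ and a sufficiently small $c$.

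### 2.2 The Model and the Averaged Forecast

We consider the linear quantile model

$$y=x^\top\beta(U), \tag{2}$$

where $U$ is uniform on $(0,1)$ and independent of $x$, and $\tau\mapsto x^\top\beta(\tau)$ is nondecreasing for almost every $x$. The location-scale model is a special case. Write $m=\beta(1/2)$ and $\epsilon=y-x^\top m$. The target is

$$\mu=\int_0^1\beta(\tau)\,d\tau,\qquad\text{so that}\qquad E[y\mid x]=x^\top\mu .$$

For levels $\tau_1<\cdots<\tau_K$, gQ-Lasso minimizes

$$\frac1n\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-x_i^\top\beta_k)+\lambda\sum_{j=1}^p\|\beta^j\|_2, \tag{3}$$

where $\rho_\tau(t)=t\{\tau-I(t<0)\}$ and $\beta^j$ collects the $K$ coefficients of predictor $j$. If there are several minimizers we take the one of least Euclidean norm. The averaged forecast is $x^\top\bar\beta$, with $\bar\beta=K^{-1}\sum_k\hat\beta_k$.

## 3 Theoretical Properties

**Condition 1.** Model (2) holds, and at most $s$ of the functions $\beta_1(\cdot),\ldots,\beta_p(\cdot)$ are not identically zero.

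**Condition 2.** Almost surely, $P(|\epsilon|>t\mid x)\le t^{-\alpha}$ for all $t>0$, and the conditional law of $\epsilon$ dominates $\kappa$ times Lebesgue measure on $[-\kappa,\kappa]$.

**Condition 3.** For $j\ge1$, $Ex_j=0$ and $|x_j|\le1$. For all $v$, $E(x^\top v)^2\ge\kappa\|v\|_2^2$ and $E|x^\top v|^3\le\kappa^{-1}\|v\|_2^3$.

**Condition 4.** The convex hull of the support of $(x_1,\ldots,x_p)$ contains $[-\kappa,\kappa]^p$. For every $v$ and every 1-Lipschitz function $\phi$,

$$\sum_{j=1}^p\left|\operatorname{Cov}\{x_j,\phi(x^\top v)\}\right|\le\kappa^{-1}\|v\|_1 .$$

Condition 1 is the common sparsity pattern of Li and Sherwood, imposed at all levels. Condition 2 allows skewness and heteroscedasticity, and it restricts the density only near the median. Condition 3 parallels their boundedness, eigenvalue and third moment conditions. It makes $\|\hat\mu-\mu\|_2^2$ equivalent to the mean squared error of the forecast $x^\top\hat\mu$ as an estimate of $E[y\mid x]$.

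Conditions 3 and 4 hold for independent, centered predictors in $[-1,1]$ with variances at least $\kappa$. Indeed, $E(x^\top v)^4\le8\|v\|_2^4$ in this case. If $[-a,b]$ is the convex hull of the support of $x_j$, then $\kappa\le\operatorname{Var}(x_j)\le ab$, so $a,b\ge\kappa$. Conditioning on the other predictors bounds the $j$th covariance by $|v_j|$.

They also hold, for small $\kappa$, when $x_j=2\Phi(Z_j)-1$ and $Z$ is Gaussian with correlations $\Gamma_{jl}=0.3^{|j-l|}$ and standard margins. Here the Gaussian covariance identity bounds the $j$th covariance by $\sum_l\Gamma_{jl}|v_l|$. The Hermite expansion and Gaussian concentration give the two moment bounds.

The next lemma is the source of the improvement. It upgrades the usual $L^2$ bound on the truncation bias to an $L^1$ bound.

**Lemma 1.** *Let $b(T)=E[x\chi_T(\epsilon)]$ for $T\ge1$. Under Conditions 1–3, $\|b(T)\|_2\le CT^{1-\alpha}$. If Condition 4 also holds, then*

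$$\|\beta(\tau)-m\|_1\le\kappa^{-1}\min(\tau,1-\tau)^{-1/\alpha}\qquad\text{and}\qquad\|b(T)\|_1\le CT^{1-\alpha}.$$

For a given design, let $\mathcal P$ be the class of laws that satisfy Conditions 1 and 2. Define

$$r_n=s\eta+\eta^{2-2/\alpha}\sum_{j=1}^sj^{2-4/\alpha},\qquad \bar r_n=(s\eta)^{2-2/\alpha}.$$

**Theorem 3.1.** *Assume (1) and Condition 3.*

*(a) Every estimator $\tilde\mu$, even one that knows the design, satisfies*

$$\sup_{P\in\mathcal P}P\left(\|\tilde\mu-\mu\|_2^2\ge c\,r_n\right)\ge1/2 .$$

*(b) If Condition 4 holds, the estimator $\hat\mu$ of Section 4 with $\theta=1$ satisfies*

$$\sup_{P\in\mathcal P}P\left(\|\hat\mu-\mu\|_2^2> C\,r_n\right)\le1/p .$$

**Corollary 1.** *Under (1) and Conditions 3 and 4, the minimax rate over $\mathcal P$ is as follows. Except possibly at $\alpha=4/3$, it is unchanged if $\mathcal P$ is restricted by $E(|\epsilon|^\alpha\mid x)\le1$.*

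| Tail index | Minimax squared error | Of order $s\eta$ if and only if |
|---|---|---|
| $1<\alpha<4/3$ | $s\eta+\eta^{2-2/\alpha}$ | $s\gtrsim\eta^{1-2/\alpha}$ |
| $\alpha=4/3$ | $s\eta+\eta^{1/2}\log(es)$ | $s/\log(es)\gtrsim\eta^{-1/2}$ |
| $4/3<\alpha<2$ | $s\eta+s^{3-4/\alpha}\eta^{2-2/\alpha}$ | $s\gtrsim\eta^{-1/2}$ |

We always have $r_n\le C\bar r_n$, and $r_n/\bar r_n\to0$ whenever $s\to\infty$ and $s\eta\to0$. For example, take $\alpha=3/2$ and $s\asymp\eta^{-1/2}$. The bound of Sun, Zhou and Fan is then $\eta^{1/6}$ and the benchmark is $\eta^{1/3}$. The minimax rate is $\eta^{1/2}$, as it would be for Gaussian errors. For $\alpha<4/3$, the price of heavy tails does not depend on $s$ at all.

An informal calculation explains the number $4/3$. Levels with $1-\tau\asymp u$ contribute to $\mu-m$ a vector of $L^1$-norm at most of order $u^{1-1/\alpha}$. Its coordinates cannot be detected below $u^{1/2-1/\alpha}\sqrt\eta$. So $\sqrt{u/\eta}$ of them can be hidden, with total squared length $u^{3/2-2/\alpha}\sqrt\eta$. The exponent of $u$ changes sign at $\alpha=4/3$.

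The second theorem shows where the gain comes from.

**Theorem 3.2.** *Assume (1).*

*(a) Under Condition 3 alone, the estimator of Section 4 with $\theta=1/2$ has $\|\hat\mu-\mu\|_2^2\le C\bar r_n$ with probability at least $1-1/p$ under each $P\in\mathcal P$. If the design also has at most $N$ support points and $s\eta\log(4N)\le c$, then every estimator satisfies*

$$\sup_{P\in\mathcal P}P\left(\|\tilde\mu-\mu\|_2^2\ge c\,\bar r_n\{\log(4N)\}^{1-2/\alpha}\right)\ge1/2 .$$

*There is a design satisfying Condition 3 with $N\le4p^2$ whose mixed moments through order four equal those of the sign design.*

*(b) For the sign design, let $\mathcal P'$ be the class of laws with $E[y\mid x]=x^\top\mu$, at most $s$ nonzero slopes, and $P(|y-x^\top\mu|>t\mid x)\le t^{-\alpha}$ for all $t>0$. Every estimator satisfies*

$$\sup_{P\in\mathcal P'}P\left(\|\tilde\mu-\mu\|_2^2\ge c\,\bar r_n\right)\ge1/2 .$$

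By part (a), eigenvalue and third moment conditions cannot distinguish designs that have different minimax exponents. By part (b), independence of the predictors does not help without the quantile structure.

The last theorem concerns the averaged forecast. Its range of $\lambda$ contains the values in Theorem 3.1 of Li and Sherwood with their constant $D_2\ge1$.

**Theorem 3.3.** *Assume (1) and the sign design. For every nonrandom $K$, $\tau_1<\cdots<\tau_K$ and $\lambda\ge\sqrt{K/n}+2\sqrt{K\eta}$, all of which may depend on $(n,p,s,\alpha)$,*

$$\sup_{P\in\mathcal P}P\left(\|\bar\beta-\mu\|_2^2\ge c\left\{\left(1+\frac{s}{\log n}\right)\eta\right\}^{1-1/\alpha}\right)\ge1/4 .$$

This lower bound is at least $c\,(r_n/\log n)^{1/2}$. A grid that stays away from 0 and 1 misses the tail. On a grid that comes close to 0 or 1, the penalty outweighs the check loss at the extreme level. It then shrinks large coefficients by a fixed fraction, and the worst-case error is unbounded.

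## 4 Algorithm

The estimator corrects a median regression for the tails. Assume that $n$ is even, dropping one observation if necessary. Let $\mathbb E_1$ and $\mathbb E_2$ denote averages over the two halves of the sample. The constants $A_1,A_2,A_3$ depend only on $(\alpha,\kappa)$ and are chosen in the proofs. Neither $s$ nor the design needs to be known.

**Step 1.** Compute a penalized median regression (Belloni and Chernozhukov, 2011),

$$\hat m\in\arg\min_b\ \mathbb E_1|y-x^\top b|+A_1\sqrt\eta\,\|b\|_1,$$

and put $\hat\epsilon=y-x^\top\hat m$.

**Step 2.** Let $T_k=2^k$, and let $L$ be the largest integer with $T_L\le\eta^{-1/\alpha}$. For $0\le k\le L$, set

$$\hat z_k=\mathbb E_2[x\,\psi_{T_k}(\hat\epsilon)],\qquad\lambda_k=A_2T_k^{1-\alpha/2}\sqrt\eta .$$

Threshold each layer of the tail at its own noise level:

$$\hat z=\hat z_0+\sum_{k=1}^L\chi_{\lambda_k}(\hat z_k-\hat z_{k-1}).$$

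**Step 3.** For $\theta\in\{1/2,1\}$, define the decreasing weights

$$w_\ell=\sqrt\eta\,\{1+(\ell^{2\theta}\eta)^{1/2-1/\alpha}\},\qquad 1\le\ell\le p+1 .$$

Let $\|b\|_w=\sum_\ell w_\ell b^*_\ell$, where $b_1^*\ge b_2^*\ge\cdots$ are the sorted values of $|b_j|$. With $\hat\Sigma=\mathbb E_2[xx^\top]$, compute

$$\hat\mu\in\arg\min_b\ \tfrac12(b-\hat m)^\top\hat\Sigma(b-\hat m)-\hat z^\top(b-\hat m)+A_3\|b\|_w . \tag{4}$$

Set $\hat\mu=0$ if no minimizer exists.

Using truncated moments in a quadratic criterion follows Fan, Wang and Zhu (2021). Thresholding over $L^1$ balls goes back to Donoho and Johnstone (1994), and the sorted norm is that of SLOPE (Bogdan et al., 2015). What is specific to our problem is the thresholding across tail layers, together with weights that decay polynomially.

## 5 Conclusion

For independent bounded predictors, a sparse linear quantile model makes the conditional mean polynomially easier to estimate under infinite variance when $s$ and $1/(s\eta)$ grow polynomially in $n$. This supports the use of quantile structure in mean forecasting. It also shows that an equally weighted gQ-Lasso average, with its theoretical penalty, leaves much of the possible gain unused.

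The results have limits. They assume independent observations and known bounds on the tail index and scale. The gain relies on exact linearity over a rich support, as Theorem 3.2 makes clear. Theorem 3.3 does not cover a cross-validated penalty. Dependent data and adaptation to $\alpha$ are natural next problems.

## Supplemental Material: Proofs

### S1 Proof of Lemma 1

Condition 3 gives $E(x^\top v)^2\le\kappa^{-2/3}\|v\|_2^2$. By Cauchy–Schwarz, every function $G$ satisfies

$$\|E[xG(x)]\|_2\le C\{EG(x)^2\}^{1/2}. \tag{5}$$

Condition 2 gives

$$E(|\chi_T(\epsilon)|\mid x)\le\int_T^\infty t^{-\alpha}dt=CT^{1-\alpha}.$$

This proves the $L^2$ bound, and it also bounds the intercept coordinate of $b(T)$.

Write $\gamma(\tau)=\beta(\tau)-m$ and $u=\min(\tau,1-\tau)$. Monotonicity implies $P(|\epsilon|\ge|x^\top\gamma(\tau)|\mid x)\ge u$. Hence

$$|x^\top\gamma(\tau)|\le u^{-1/\alpha}\quad\text{almost surely.} \tag{6}$$

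This inequality defines a closed convex set of values of $x$. It therefore holds on the convex hull of the support. Maximizing over $[-\kappa,\kappa]^p$ gives $|\gamma_0(\tau)|+\kappa\sum_{j\ge1}|\gamma_j(\tau)|\le u^{-1/\alpha}$, which is the bound on $\|\gamma(\tau)\|_1$.

For $j\ge1$, the independence of $U$ and $x$ gives

$$b_j(T)=\int_0^1\operatorname{Cov}\{x_j,\chi_T(x^\top\gamma(\tau))\}\,d\tau .$$

By (6), the integrand vanishes when $u\ge T^{-\alpha}$. Since $\chi_T$ is 1-Lipschitz, Condition 4 yields

$$\sum_{j\ge1}|b_j(T)|\le2\kappa^{-2}\int_0^{T^{-\alpha}}u^{-1/\alpha}du=CT^{1-\alpha}.\qquad\square$$

### S2 Proving Theorem 3.1

#### S2.1 Definitions

Let $H(t)=\min(t^2,|t|)$, which is 2-Lipschitz. Let $W^2=\sum_{\ell\le s+1}w_\ell^2$. Then

$$s\eta\le W^2,\qquad W^2\le4r_n\ \ (\theta=1),\qquad W^2\le C\bar r_n\ \ (\theta=1/2). \tag{7}$$

In both cases $W$ is small under (1).

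For the lower bounds, let $M=\lfloor p/s\rfloor$ and fix disjoint sets $I_1,\ldots,I_s\subset\{1,\ldots,p\}$ of size $M$. By (1), $M\ge\max(p^{1/3},2^8)$. The coordinate vectors are denoted by $e_j$, and $\mathrm{KL}$ is the Kullback–Leibler divergence for one observation.

#### S2.2 Lemmas used in the upper bound

The first two lemmas are standard, and we include proofs for completeness.

**Lemma S1.** *Assume Condition 3.*

*(a) Let $g(t,x,y)$ be 2-Lipschitz in $t$ with $g(0,x,y)=0$. Fix $R>0$ and $i\in\{1,2\}$. With probability at least $1-p^{-2}$,*

$$\sup_{\|h\|_1\le R}|(\mathbb E_i-E)\,g(x^\top h,x,y)|\le C_0R\sqrt\eta,$$

*where $C_0$ is a universal constant.*

*(b) If $\|h\|_2\le1$, then $EH(x^\top h)\ge\kappa^3\|h\|_2^2/4$.*

*Proof.* Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum by $8R\,E\|\mathbb E_i[\varsigma x]\|_\infty$, where the $\varsigma$ are independent random signs. Hoeffding's maximal inequality bounds this by a multiple of $R\sqrt\eta$. Since $|g|\le2R$ on the set considered, the bounded differences inequality gives (a).

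For $a\ge1$ we have $H(t)\ge a^{-1}t^2I(|t|\le a)\ge a^{-1}(t^2-|t|^3/a)$. Taking expectations with $a=2/\kappa^2$ gives (b). $\square$

**Lemma S2.** *Under Conditions 1–3 and with $A_1=4C_0$, with probability at least $1-p^{-2}$,*

$$\|\hat m-m\|_2\le C\sqrt{s\eta}\le1,\qquad\|\hat m-m\|_1\le Cs\sqrt\eta .$$

*Proof.* The conditional median of $\epsilon$ is zero, so Condition 2 gives

$$E(|\epsilon-t|-|\epsilon|\mid x)\ge2\kappa\int_0^{|t|}\min(v,\kappa)\,dv\ge\kappa^2H(t).$$

Put $c_1=\kappa^5/4$, $\lambda'=A_1\sqrt\eta$, $\varrho=4\lambda'\sqrt{s+1}/c_1$ and $R=4\varrho\sqrt{s+1}$. Then $\lambda'R=c_1\varrho^2$, and $\varrho\le1$ by (1). Work on the event of Lemma S1(a) for $g=|\epsilon-t|-|\epsilon|$.

Suppose that $\|\hat m-m\|_2>\varrho$ or $\|\hat m-m\|_1>R$. By convexity, there is an $h$ with $\max(\|h\|_2/\varrho,\|h\|_1/R)=1$ such that the criterion at $m+h$ is at most its value at $m$. Sparsity gives $\|m+h\|_1-\|m\|_1\ge\|h\|_1-2\sqrt{s+1}\,\|h\|_2$. With Lemma S1,

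$$c_1\|h\|_2^2+\lambda'\|h\|_1\le C_0R\sqrt\eta+2\lambda'\varrho\sqrt{s+1}=\tfrac34\lambda'R .$$

Dividing by $\lambda'R$ gives $(\|h\|_2/\varrho)^2+\|h\|_1/R\le3/4$, a contradiction. $\square$

**Lemma S3.** *Assume Conditions 1–3, and also Condition 4 if $\theta=1$. Condition on a first half of the sample for which the bounds of Lemma S2 hold. For sufficiently large $A_2$, with probability at least $1-2p^{-2}$, the vector $\xi=\hat z-\hat\Sigma(\mu-\hat m)$ satisfies*

$$|\xi^\top h|\le C_1(\|h\|_w+W\|h\|_2)\quad\text{for all }h,$$

*where $C_1$ depends only on $(\alpha,\kappa)$.*

*Proof.* Put $\Delta=m-\hat m$, so that $\hat\epsilon=\epsilon+x^\top\Delta$. Let $z_k=E[x\psi_{T_k}(\hat\epsilon)]$ and $z=E[x\hat\epsilon]=\Sigma(\mu-\hat m)$. Then $z-z_k=b_k+d_k$, where

$$b_k=b(T_k),\qquad d_k=E[x\{\chi_{T_k}(\hat\epsilon)-\chi_{T_k}(\epsilon)\}].$$

*The effect of the first step.* We have

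$$|\chi_T(\epsilon+t)-\chi_T(\epsilon)|\le|t|\{I(|\epsilon|>T/2)+I(|t|>T/2)\}.$$

For $t=x^\top\Delta$, the conditional mean of the right side given $x$ is at most $(2/T)^{1/2}(|t|+|t|^{3/2})$. By (5), Condition 3 and $\|\Delta\|_2\le1$, it follows that $\|d_k\|_2\le CT_k^{-1/2}\|\Delta\|_2$. Therefore

$$\sum_{k=0}^L\|d_k\|_2\le C\sqrt{s\eta}\le CW. \tag{8}$$

*Sampling error.* For $T\ge1$,

$$E\psi_T(\hat\epsilon)^2\le4\int_0^Tt^{1-\alpha}dt+2E(x^\top\Delta)^2\le CT^{2-\alpha}.$$

Also $T_k\eta\le T_k^{1-\alpha/2}\sqrt\eta$ for $k\le L$, and $L\le2\log n\le2p$. Apply Bernstein's inequality and a union bound over coordinates and layers. For large $A_2$, with probability at least $1-p^{-2}$, we get $\|\hat z_k-z_k\|_\infty\le\lambda_k/2$ for all $k\le L$. On this event the $k$th increment has error at most $\lambda_k$ in each coordinate.

*Thresholding.* If $|\hat a-a|\le\lambda$, then $|\chi_\lambda(\hat a)-a|\le\min(2\lambda,|a|)$. Apply this to $z_k-z_{k-1}=b_{k-1}-b_k+d_{k-1}-d_k$. We obtain

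$$|(\hat z-z)_j|\le B_j+2\sum_{k=0}^L|d_{kj}|,$$

where

$$B_j=\lambda_0+\sum_{k=1}^L\min\left(2\lambda_k,\ |b_{k-1,j}|+|b_{kj}|\right)+|b_{Lj}| .$$

Let $J$ be any set of $\ell$ coordinates. Lemma 1 gives $\sum_{j\in J}|b_{kj}|\le C\ell^{1-\theta}T_k^{1-\alpha}$ for either value of $\theta$. Since $T_L>\eta^{-1/\alpha}/2$,

$$\sum_{j\in J}B_j\le C\ell\left\{\sqrt\eta+\sum_{k\ge1}\min\left(T_k^{1-\alpha/2}\sqrt\eta,\ \ell^{-\theta}T_k^{1-\alpha}\right)+\ell^{-\theta}\eta^{1-1/\alpha}\right\}.$$

The first entry of the minimum increases geometrically in $k$, and the second decreases geometrically. They cross at $T=(\ell^{2\theta}\eta)^{-1/\alpha}$, where both equal $\sqrt\eta\,(\ell^{2\theta}\eta)^{1/2-1/\alpha}$. This value bounds the series up to a constant. It also bounds the last term, because $1-2/\alpha>-1$. Thus

$$\sum_{j\in J}B_j\le C\ell w_\ell\le C(w_1+\cdots+w_\ell).$$

Summation by parts, in decreasing order of $|h_j|$, gives $\sum_jB_j|h_j|\le C\|h\|_w$. Together with (8), this yields $|(\hat z-z)^\top h|\le C(\|h\|_w+W\|h\|_2)$.

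*The Gram matrix.* We have $x^\top(\mu-\hat m)=E(\epsilon\mid x)+x^\top\Delta$. This variable has second moment at most $C$ and is bounded by $C(1+s\sqrt\eta)$. By Bernstein's inequality and $s\eta\le1$, with probability at least $1-p^{-2}$,

$$\|(\hat\Sigma-\Sigma)(\mu-\hat m)\|_\infty\le C\sqrt\eta+C(1+s\sqrt\eta)\eta\le C\sqrt\eta .$$

Since $\sqrt\eta\,\|h\|_1\le\|h\|_w$, the lemma follows. $\square$

#### S2.3 Lemmas used in the lower bound

The next lemma applies Fano's inequality one coordinate at a time. This allows signals of very different sizes to be added up.

**Lemma S4.** *Let $s'\le s$, and consider laws $P_J$ indexed by $J\in I_1\times\cdots\times I_{s'}$. Suppose that, within $I_\ell$, the mean coefficient of $P_J$ has absolute value $a_\ell>0$ at $J_\ell$ and is zero elsewhere. Assume one of the following:*

*(i) $\mathrm{KL}(P_J,P_{J'})\le\eta/24$ whenever $J$ and $J'$ differ in one entry;*

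*(ii) the $a_\ell$ are equal, and $\mathrm{KL}(P_J,P_0)\le s'\eta/24$ for all $J$ and some law $P_0$.*

*Then every estimator satisfies $\max_JP_J\left(\|\tilde\mu-\mu\|_2^2\ge\frac14\sum_\ell a_\ell^2\right)\ge1/2$.*

*Proof.* Draw $J$ uniformly, and let $\mathcal D$ be the data. The entries of $J$ are independent. Under (i), the mutual information satisfies

$$\mathcal I(J_\ell;\mathcal D)\le\mathcal I(J_\ell;\mathcal D\mid J_{-\ell})\le n\eta/24\le\tfrac18\log M .$$

Under (ii), $\sum_\ell\mathcal I(J_\ell;\mathcal D)\le\mathcal I(J;\mathcal D)\le\frac{s'}8\log M$.

Let $\hat J_\ell$ maximize $|\tilde\mu_j|$ over $j\in I_\ell$. If $\hat J_\ell\ne J_\ell$, the squared error on $I_\ell$ is at least $a_\ell^2/2$. Put

$$F=\frac{\sum_\ell a_\ell^2I(\hat J_\ell\ne J_\ell)}{\sum_\ell a_\ell^2}.$$

Fano's inequality states that $P(\hat J_\ell\neq J_\ell)\ge1-\{\mathcal I(J_\ell;\mathcal D)+\log2\}/\log M$. Hence $EF\ge3/4$ in both cases. Since $F\le1$, we get $P(F\ge1/2)\ge1/2$. $\square$

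We now construct linear quantile models whose slopes act only in the tail. Let

$$\sigma(u)=\tfrac12(2u)^{-1/\alpha},\qquad g(t)=\pi^{-1}\sin^2(\pi t).$$

Let $\mathcal U\subset(0,1/8]$ be a finite set whose distinct elements differ by a factor of at least 4. For $u\in\mathcal U$, let $v_u$ be a vector with zero intercept such that $|x^\top v_u|\le1/2$ almost surely. Suppose that these vectors involve at most $s$ predictors in total.

Draw $V$ uniformly on $(0,1)$ and choose one of the following branches, with $V$, the branch and $x$ independent:

$$y=\begin{cases}-V&\text{with probability }1/2,\\ V&\text{with probability }1/2-\sum_{u\in\mathcal U}u,\\ \sigma(u)\{1+V+(x^\top v_u)g(V)\}&\text{with probability }u,\quad u\in\mathcal U.\end{cases}$$

Call the resulting law $Q_v$.

**Lemma S5.** *The law $Q_v$ belongs to $\mathcal P$, and the slopes of its mean are $(2\pi)^{-1}\sum_uu\sigma(u)v_u$. For two such laws with the same $\mathcal U$,*

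$$\mathrm{KL}(Q_v,Q_{v'})\le216\sum_{u\in\mathcal U}u\,E\{x^\top(v_u-v_u')\}^2 .$$

*If $\mathcal U$ has one element, then $E(|\epsilon|^\alpha\mid x)\le1$.*

*Proof.* We have $g(0)=g(1)=0$, $|g|\le1/\pi$, $|g'|\le1$, $|g''|\le2\pi$ and $\int_0^1g=1/(2\pi)$. For $|a|\le1/2$, the map $G_a(t)=t+ag(t)$ is an increasing bijection of $[0,1]$. Branch $u$ therefore has range $[\sigma(u),2\sigma(u)]$.

These intervals are disjoint and lie to the right of 1, because $4^{1/\alpha}>2$. Their probabilities do not depend on $x$. Arranging the branches in increasing order gives representation (2), with $m=0$ and the stated mean.

Since $\sum_uu\le1/6$, the density on $[-1,1]$ is at least $1/3$. For $t\ge1$, only branches with $u<t^{-\alpha}/2$ can exceed $t$, and their total probability is at most $\frac23t^{-\alpha}$. Thus Condition 2 holds. With one tail branch,

$$E(|\epsilon|^\alpha\mid x)\le(1+\alpha)^{-1}+u\{2\sigma(u)\}^\alpha\le1 .$$

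The density of $G_a(V)$ is $q_a=1/\{1+ag'(G_a^{-1})\}$, which lies in $[2/3,2]$. Since $G_a'\ge1/2$, we have $|G_a^{-1}-G_{a'}^{-1}|\le2|a-a'|/\pi$. Consequently $|1/q_a-1/q_{a'}|\le3|a-a'|$, and $|q_a-q_{a'}|\le12|a-a'|$. Bounding the divergence by the $\chi^2$ divergence gives $\mathrm{KL}(q_a,q_{a'})\le216(a-a')^2$. Averaging over the branches and over $x$ completes the proof. $\square$

#### S2.4 Proof of Theorem 3.1

*Part (a).* First take $y=x^\top\mu+N(0,1)$, with $\mu=(\sqrt\eta/7)\sum_{\ell\le s}e_{J_\ell}$. These laws belong to $\mathcal P$. Changing one entry of $J$ costs divergence at most $2\eta/49\le\eta/24$. Lemma S4(i) gives the lower bound $cs\eta$.

Next put $s'=\min\{s,\lfloor(8\eta)^{-1/2}\rfloor\}$. For each integer $k\ge0$ with $2^k\le s'$, take

$$u_k=4^k\eta,\qquad v_{u_k}=\frac{2^{-k}}{144}\sum_{2^k\le\ell<2^{k+1},\ \ell\le s'}e_{J_\ell}.$$

Then $u_k\le1/8$ and $\|v_{u_k}\|_1\le1/144$, so Lemma S5 applies. Changing one entry of $J$ costs divergence at most

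$$216\cdot4^k\eta\,(2\cdot2^{-k}/144)^2=\eta/24 .$$

For $2^k\le\ell<2^{k+1}$, the corresponding mean coefficient satisfies

$$a_\ell^2=\left\{\frac{2^{-k}u_k\sigma(u_k)}{288\pi}\right\}^2\ge c\,4^{-k}(4^k\eta)^{2-2/\alpha}\ge c\,\eta^{2-2/\alpha}\ell^{2-4/\alpha}.$$

Lemma S4(i) gives the lower bound $c\,\eta^{2-2/\alpha}\sum_{\ell\le s'}\ell^{2-4/\alpha}$.

If $s'<\ell\le s$, then $\ell^2\eta>1/8$, and so $\eta^{2-2/\alpha}\ell^{2-4/\alpha}=\eta(\ell^2\eta)^{1-2/\alpha}\le8\eta$. The omitted terms therefore sum to at most $8s\eta$. The larger of the two lower bounds is at least $c\,r_n$.

*Part (b).* We treat both values of $\theta$ together. We first recall an inequality for the sorted norm (compare Bellec, Lecué and Tsybakov, 2018, Lemma A.1).

The norm $\|\cdot\|_w$ is the maximum of the weighted sum over all assignments of weights to coordinates. Choose $s+1$ coordinates that contain the support of $\mu$. Give them the largest weights, in the order of $|\mu_j|$, and assign the other weights in the order of $|h_j|$. Then Cauchy–Schwarz gives

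$$\|\mu+h\|_w\ge\|\mu\|_w-W\|h\|_2+\sum_{\ell>s+1}w_\ell h_\ell^*\ge\|\mu\|_w+\|h\|_w-2W\|h\|_2 .$$

Set $A_3=2C_1$. On the events of Lemmas S2 and S3, the criterion (4) at $\mu+h$ minus its value at $\mu$ is

$$\tfrac12h^\top\hat\Sigma h-\xi^\top h+A_3(\|\mu+h\|_w-\|\mu\|_w)\ \ge\ \tfrac12h^\top\hat\Sigma h+C_1\|h\|_w-5C_1W\|h\|_2 . \tag{9}$$

If the left side is nonpositive, then $\|h\|_1\le\|h\|_w/\sqrt\eta\le5W\|h\|_2/\sqrt\eta$.

Apply Lemma S1 with $g=H$ and $R=5W/\sqrt\eta$. With probability at least $1-p^{-2}$, every unit vector $h$ in this cone satisfies

$$h^\top\hat\Sigma h\ge\mathbb E_2H(x^\top h)\ge\kappa^3/4-5C_0W\ge\kappa^3/8 .$$

By homogeneity, $h^\top\hat\Sigma h\ge\kappa^3\|h\|_2^2/8$ on the whole cone. Now (9) gives $\|h\|_2\le80C_1W/\kappa^3$.

The set on which the criterion is at most its value at $\mu$ is thus bounded. So a minimizer exists, and every minimizer obeys this bound. The exceptional probability is at most $4p^{-2}\le1/p$, and (7) finishes the proof. $\square$

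#### S2.5 Proof of Corollary 1

The table follows by evaluating the sum in $r_n$. The upper bound holds on any subclass of $\mathcal P$. The Gaussian laws above satisfy the moment restriction.

For the second lower bound, use a single tail branch $u=4^k\eta$ with $v_u=(2^{-k}/144)\sum_{\ell\le2^k}e_{J_\ell}$, where $2^k\le s'$. Lemma S5 shows that the moment restriction holds. The same calculation as before gives the lower bound $c\,\eta^{2-2/\alpha}2^{k(3-4/\alpha)}$. Take $k=0$ if $\alpha<4/3$ and $k=\lfloor\log_2s'\rfloor$ if $\alpha>4/3$. In both cases this is of order $\eta^{2-2/\alpha}\sum_{\ell\le s'}\ell^{2-4/\alpha}$. $\square$

### S3 Proof of Theorem 3.2

*Part (a).* The upper bound was proved in Section S2.4. For the lower bound, put $a^2=1/\{8s\log(4N)\}$. Fix $J$, and let $v=a\sum_{\ell\le s}\varsigma_\ell e_{J_\ell}$ with independent random signs $\varsigma_\ell$. By Hoeffding's inequality and a union bound, the probability that $|x^\top v|>1/2$ at some support point is at most $1/2$. For each $J$ we may therefore fix signs with $|x^\top v|\le1/2$ almost surely.

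Use Lemma S5 with the single branch $u=c's\eta\log(4N)\le1/8$. For small $c'$,

$$\mathrm{KL}(Q_v,Q_0)\le216\,u\,\kappa^{-2/3}sa^2\le s\eta/24 .$$

Lemma S4(ii) gives a lower bound of order

$$sa^2\{u\sigma(u)\}^2\asymp(s\eta)^{2-2/\alpha}\{\log(4N)\}^{1-2/\alpha}.$$

The required design is the four-wise independent construction of Alon, Babai and Itai (1986). Choose $k$ with $p<2^k\le2p$, and distinct nonzero elements $t_1,\ldots,t_p$ of the field $\mathbb F_{2^k}$. Set $x_j=(-1)^{\operatorname{Tr}(At_j+Bt_j^3)}$, where $A$ and $B$ are independent and uniform on the field. There are at most $4p^2$ support points.

A product of one to four distinct $x_j$ has mean zero unless $\sum t_j=\sum t_j^3=0$ over the indices involved. Squaring would then give $\sum t_j^i=0$ for $i=1,\ldots,4$, which a Vandermonde determinant excludes. The moments through order four are thus those of the sign design, and Condition 3 follows.

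*Part (b).* Put $q=\alpha/(\alpha-1)$ and $f_0(y)=\frac\alpha2(1+|y|)^{-1-\alpha}$. For each $\omega\neq0$ we construct a density $f_\omega$ with mean $\omega$ and

$$\mathrm{KL}(f_\omega,f_0)\le2|2\omega|^q. \tag{10}$$

If $|\omega|>1/2$, take $f_\omega(y)=f_0(y-\omega)$. Then (10) holds because $\log f_0$ is 3-Lipschitz.

If $0<|\omega|\le1/2$, choose $T$ with $\int_{|y|>T}|y|f_0(y)\,dy=2|\omega|$. This is possible because the integral decreases continuously from $1/(\alpha-1)>1$ to zero. The integral is at least $(1+T)^{1-\alpha}$, so $(1+T)^{-\alpha}\le|2\omega|^q$. Define

$$f_\omega(y)=f_0(y)\left\{1+\tfrac12\operatorname{sign}(\omega y)I(|y|>T)\right\}.$$

This density has mean $\omega$. Its $\chi^2$ divergence from $f_0$ is $\frac14(1+T)^{-\alpha}$, which proves (10).

In all cases, $P(|y-\omega|>t)\le\frac32t^{-\alpha}$ under $f_\omega$. Given $x$, let $3y/2$ have density $f_{x^\top v}$, where $v=a\sum_{\ell\le s}e_{J_\ell}$. This law belongs to $\mathcal P'$ and has $\mu=2v/3$. By (10) and Khintchine's inequality, its divergence from the law with $v=0$ is at most $C(sa^2)^{q/2}$. Take $sa^2=c(s\eta)^{2/q}=c\,\bar r_n$ and apply Lemma S4(ii). $\square$

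### S4 Proof of Theorem 3.3

Let $u=\min(\tau_1,1-\tau_K)\le1/2$ and $D=\min\{s,\sqrt{2s\log(8n)}\}$.

*Case 1: $2uD<\lambda s/\sqrt K$.* Take $y=B\sum_{j\le s}x_j+2U-1$, which belongs to $\mathcal P$ for every $B$. Put $S_i=\sum_{j\le s}x_{ij}$. By Hoeffding's inequality, $\max_i|S_i|\le D$ with probability at least $3/4$. Fix the values of $(x_i,U_i)$ on this event.

Consider criterion (3) for the noiseless responses $S_i$. Let $\beta^\circ$ have its first $s$ slopes equal to 1 at every level, and all other coefficients zero. Its criterion value is $\lambda s\sqrt K$.

We claim that $\beta^\circ$ is not a minimizer. Suppose that $u=1-\tau_K$. At level $K$, lower the first $s$ slopes by a small $t>0$ and raise the intercept by $tD$. The residuals become $t(S_i-D)\in[-2tD,0]$, so the loss increases by at most $2tuD$. The penalty decreases by $t\lambda s/\sqrt K+O(t^2)$, which is larger. If $u=\tau_1$, argue in the same way at level 1, lowering the intercept instead.

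Now consider any coefficients whose first $s$ slopes each average to 1 over the levels. By Cauchy–Schwarz their penalty is at least $\lambda s\sqrt K$. Hence they do not minimize the noiseless criterion.

By homogeneity, $\hat\beta/B$ minimizes (3) for the responses $y_i/B$, which converge to $S_i$ as $B\to\infty$. These minimizers are bounded, since the penalty controls the slopes and the loss then controls the intercepts. Every limit point minimizes the noiseless criterion. It follows that $\liminf_{B\to\infty}\|\bar\beta-\mu\|_2/B>0$ on our event. By Fatou's lemma, $P(\|\bar\beta-\mu\|_2\ge1)\ge1/2$ for large $B$. This proves the claim in Case 1, because the stated lower bound is at most 1.

*Case 2: $2uD\ge\lambda s/\sqrt K$.* Then $u\ge s\sqrt\eta/D$. Put $T=\frac12(4/u)^{1/\alpha}>1$, and couple the responses

$$y^{(0)}=2U-1,\qquad y^{(1)}=2U-1+T\,I(U>1-u/4).$$

Both laws belong to $\mathcal P$, since $1+T\le(4/u)^{1/\alpha}$. Their means differ by $Tu/4=\frac12(u/4)^{1-1/\alpha}$.

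For either sample, let $\hat q_k$ be a sample $\tau_k$-quantile. Choose subgradients $a_{ik}\in\partial\rho_{\tau_k}(y_i-\hat q_k)\subset[-1,1]$ with $\sum_ia_{ik}=0$, as functions of the responses only. Put $a_i=(a_{i1},\ldots,a_{iK})^\top$ and

$$Z_j=\Big\|\frac1n\sum_{i=1}^nx_{ij}a_i\Big\|_2 .$$

The predictors are independent of the responses. Conditionally on the responses, $EZ_j\le\sqrt{K/n}$, and changing one $x_{ij}$ changes $Z_j$ by at most $2\sqrt K/n$. The bounded differences inequality gives $P(Z_j\ge\lambda)\le p^{-2}$.

By convexity, criterion (3) is at least its intercept-only minimum plus $\sum_{j\ge1}(\lambda-Z_j)\|\beta^j\|_2$. So, with probability at least $1-1/p$, its minimizers are exactly the coefficients with zero slopes and sample quantiles as intercepts.

By Markov's inequality, with probability at least $3/4$ fewer than $nu$ observations differ between the two samples. These are the largest observations, and $nu\le n(1-\tau_K)$. The first $\lfloor n\tau_K\rfloor+1$ order statistics then agree, and so do the sets of sample quantiles at all $K$ levels.

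The two values of $\bar\beta$ therefore coincide with probability at least $3/4-2/p\ge1/2$. Under one of the two laws, with probability at least $1/4$,

$$\|\bar\beta-\mu\|_2^2\ge\tfrac1{16}(u/4)^{2-2/\alpha}\ge c\,(s^2\eta/D^2)^{1-1/\alpha}.$$

Finally, $s^2/D^2=\max[1,\ s/\{2\log(8n)\}]\ge c(1+s/\log n)$. $\square$
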